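\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf How far the estimates travel\\ in distributed set membership estimation}
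\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the two projection algorithms of Farina, Garulli and Giannitrapani, for closed convex measurement sets with a common point and a fixed network of $N\ge2$ agents. Their convergence analysis implies that the estimates travel a distance $O(\sqrt T)$ in $T$ rounds. We determine how far this exponent can be lowered. Let $\gamma=1/2-1/N$ for the incremental algorithm and $\gamma=\theta/\pi$ for the distributed one, where $\theta$ is the sector angle of the graph Laplacian. For every $\varepsilon>0$ we construct, in a finite dimension depending on $\varepsilon$ and on the network, one sequence of measurements on which every estimate travels $\Omega(T^{\gamma-\varepsilon})$. Conversely, in each fixed dimension the travel is always $O(T^{\gamma+\varepsilon})$. The examples can be realized by linear regressions with bounded noise and time-varying regressors.
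\end{abstract}

\section{Introduction}
\label{sec:intro}

In set membership estimation, each measurement confines the unknown parameter to a set, and an estimator is called interpolatory if it returns a point compatible with all the measurements. Farina, Garulli and Giannitrapani~\cite{FGG} proposed two algorithms with which a network reaches such a point asymptotically. Each agent keeps the intersection of its own measurement sets. Onto this shrinking set it projects either the estimate of its predecessor on a ring (the \emph{incremental} algorithm) or an average of the estimates of its neighbors (the \emph{distributed} algorithm). For constant sets these are cyclic projections and constrained consensus~\cite{NOP}. Convergence is proved in~\cite{FGG}, while its rate, and the best choice of graph and weights, are left open.

The distance to the final feasible set obeys no general rate, because informative measurements can arrive arbitrarily late. One can still ask how fast the estimates settle. We measure this by their \emph{travel}, the total length of the revisions made in $T$ rounds. The inequalities of~\cite{FGG} imply that the revisions are square summable, so the travel is $O(\sqrt T)$. We know of no better bound in this generality, although special cases suggest that much more is true. A single agent generates a self-contracted sequence, which has finite length in $\rr^n$~\cite{MP,DDDL}. So do alternating projections on two constant sets and averaged projections on any number of them~\cite{BD}. For cyclic projections on linear subspaces, the $k$-th revision is $O(1/k)$ even in Hilbert space~\cite{BS}.

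In this paper we show that shrinking sets and a directed flow of information together make the travel grow polynomially in fixed dimension, and we find the best exponent valid in all fixed dimensions. It is $1/2-1/N$ for the incremental algorithm with $N\ge2$ agents. For the distributed algorithm it is $\theta/\pi$, where $\theta$ is the sector angle of the Laplacian, and it vanishes exactly for reversible weights. The lower bound (Theorem~\ref{th:lower}) approaches this exponent as the dimension grows, and it applies to every revision of every agent. The upper bound (Theorem~\ref{th:upper}) holds in each fixed dimension with a loss of $T^\varepsilon$. When the exponent is positive, some polynomial growth already occurs in $\rr^5$ for the incremental algorithm and in $\rr^9$ for the distributed one. Thus the exponent $1/2$ can be lowered for each network, but not for all networks at once.

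Section~\ref{sec:form} describes the algorithms and the sector angle. The two bounds are proved in Section~\ref{sec:analysis}. Section~\ref{sec:appl} realizes the examples as linear regressions, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation}
\label{sec:form}

\subsection{Preliminaries}

We write $\ii$ for the imaginary unit. Complex inner products are linear in the first argument. Let $A=(a_{ij})$ be an irreducible row-stochastic matrix of order $N\ge2$, let $v$ be the positive probability vector with $v^\top A=v^\top$, and let $L=I-A$ be the Laplacian. The matrix $A$ is \emph{reversible} if $v_ia_{ij}=v_ja_{ji}$ for all $i,j$. The cyclic shift $\Pi$ is defined by $(\Pi\xi)_i=\xi_{i-1}$, with indices modulo $N$.

\begin{definition}[Sector angle]
For $\xi\in\cc^N$, let $\Omega(\xi)=\sum_i v_i\,\xi_i\,\overline{(L\xi)_i}$. The \emph{sector angle} is
$\theta(A)=\sup\{|\arg\Omega(\xi)|:\Omega(\xi)\ne0\}$.
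\end{definition}

The following facts are standard.

\begin{lemma}
\label{lem:sector}
One has $\re\Omega(\xi)>0$ for every nonconstant $\xi$, and $\arg\Omega(\xi)=-\theta(A)$ for some such $\xi$. Moreover, $\theta(A)=0$ if and only if $A$ is reversible. Finally, $\theta(A)\le\pi/2-\pi/N$, with equality for $A=(1-a)I+a\Pi$, $0<a\le1$.
\end{lemma}

\begin{proof}
The numbers $v_ia_{ij}$ form a circulation, and $\Omega(\xi)=\sum_{i,j}v_ia_{ij}\xi_i\overline{(\xi_i-\xi_j)}$. Hence $\re\Omega(\xi)=\frac12\sum_{i,j} v_ia_{ij}|\xi_i-\xi_j|^2$, and $\Omega$ is unchanged when a constant vector is added to $\xi$. The supremum is therefore attained by compactness, and conjugating $\xi$ reverses the sign of the argument. The form $\Omega$ is real if and only if the matrix $(v_iL_{ij})$ is symmetric. For $A=(1-a)I+a\Pi$ the Laplacian is normal and $v$ is uniform. The values of $\Omega$ then fill the convex cone generated by the numbers $1-e^{2\pi\ii j/N}$, whose half-angle is $\pi/2-\pi/N$. The general bound follows because a circulation is a nonnegative combination of cycles of length at most $N$.
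\end{proof}

\subsection{Set membership estimation}

At round $k\ge1$, agent $i$ receives a measurement set $M_i(k)\subseteq\rr^n$ and computes
\begin{equation}
\label{eq:alg}
X_i(k)=\bigcap_{l=1}^kM_i(l),\qquad x_i(k)=P_{X_i(k)}[p_i(k)],
\end{equation}
where $P$ is the Euclidean projection. The initial estimates $x_i(0)$ are arbitrary. The global feasible set is $X=\bigcap_{i,k}M_i(k)$, and the \emph{travel} up to round $T$ is
\[
V(T)=\sum_{k=1}^T\sum_{i=1}^N\norm{x_i(k)-x_i(k-1)}.
\]
The two algorithms differ in the point $p_i(k)$. To each of them we attach a matrix $A$ and the exponent
\[
\gamma=\theta(A)/\pi\in[0,1/2).
\]

\subsubsection{Incremental algorithm}
Here $p_1(k)=x_N(k-1)$ and $p_i(k)=x_{i-1}(k)$ for $i\ge2$. We set $A=\Pi$, so that $\gamma=1/2-1/N$.

\subsubsection{Distributed algorithm}
Here $p_i(k)=\sum_ja_{ij}x_j(k-1)$, and $A$ is the matrix of weights.

\begin{remark}
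The travel compares successive estimates of the \emph{same} agent. The projection steps $\norm{x_i(k)-p_i(k)}$ behave differently. For two constant sets in the plane they can fail to be $p$-summable for every $p<2$~\cite{BT}, although the travel is then finite~\cite{BD}. Movement in nested sets is also studied in online optimization, with a single decision maker. For a fixed strongly convex objective and regret $O(T^\beta)$, $\beta<1$, the optimal movement is of order $\sqrt{\log T}$~\cite{SC}. With losses that change over time, projected gradient descent can be forced into a polynomial cumulative constraint violation~\cite{BMV}. In~\eqref{eq:alg} there are no losses, and the adversary can only shrink the sets.
\end{remark}

\begin{remark}
Our example rests on a rough curve in a complex sphere whose chords satisfy a cone condition. Curves of this kind in the Heisenberg group are called vertical. Their roughness was studied by Kozhevnikov~\cite{K}, and Antonelli and Young~\cite{AY} showed that their Hausdorff dimension can exceed $2$. This phenomenon suggested the construction. We need the exact relation between the roughness and the aperture of the cone, so we build the curve directly. It is a Weierstrass series in which distant frequencies share a coordinate, as in Assouad's embedding~\cite{As}. The upper bound uses the excess decay and blow-up scheme of elliptic regularity theory.
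\end{remark}

\section{Convergence rate analysis}
\label{sec:analysis}

We work under the hypotheses of~\cite{FGG}.

\begin{assumption}
\label{ass:sets}
The sets $M_i(k)$ are closed and convex, and $X\ne\emptyset$.
\end{assumption}

\begin{assumption}
\label{ass:weights}
In the distributed algorithm, $A$ is row-stochastic and irreducible, with positive diagonal.
\end{assumption}

The estimates generated under these assumptions are called a \emph{run}. Throughout, the algorithm and its matrix $A$ are fixed. Both bounds start from the following description of runs, where $g_i(k)=x_i(k)-p_i(k)$.

\begin{lemma}
\label{lem:runs}
Every run satisfies
\begin{equation}
\label{eq:run}
g_i(k)^\top\bigl(x_i(l)-x_i(k)\bigr)\ge0,\qquad 1\le k\le l,\quad i=1,\dots,N,
\end{equation}
and $x_i(l)$ may be replaced here by any point of $X$. Conversely, sequences $\{x_i(k)\}$ that tend to $0$ and satisfy~\eqref{eq:run} form a run, with $M_i(k)=\{x:g_i(k)^\top(x-x_i(k))\ge0\}$ and $0\in X$.
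\end{lemma}

\begin{proof}
The first claim is the variational inequality of the projection, because $X_i(k)$ contains $X$ and $x_i(l)$. Conversely, \eqref{eq:run} gives $x_i(k)\in X_i(k)$ and, in the limit, $0\in X$. The point $x_i(k)$ is the projection of $p_i(k)$ on $M_i(k)$, hence also on the subset $X_i(k)$.
\end{proof}

\subsection{Lower bound}
\label{sec:lower}

We place agent $i$ at $\xi_i\otimes z(t)$, suitably scaled, where $\xi_i$ is a fixed complex vector and $z(t)$ moves on a complex sphere. Condition~\eqref{eq:run} then restricts the phase of $\ip{z(t)-z(s)}{z(s)}$. The model to imitate is $1-\ip{z(t)}{z(s)}\approx(-\ii(t-s))^{2\alpha}$, which has H\"older exponent $\alpha$ and an allowed phase when $\alpha>1/2-\gamma$. One more coordinate makes the estimates converge.

In this subsection $c$ and $C$ are positive constants that may change from line to line. They may depend on the parameters fixed before they appear, but never on time variables. Let $\psi_a(h)=\min\{h,h^a\}$. For $0<a<1$, $a'>0$ and $b>1$, splitting at $\lambda=1/h$ shows that both
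\begin{equation}
\label{eq:sums}
\sum_{\lambda\in b^{\mathbb Z}}\lambda^{-a}e^{-a'\lambda}\min\{2,\lambda h\}
\qquad\text{and}\qquad
\int_0^\infty\lambda^{-a}e^{-a'\lambda}\min\{2,\lambda h\}\,\frac{d\lambda}\lambda
\end{equation}
lie between $c\psi_a(h)$ and $C\psi_a(h)$ for all $h\ge0$. Given $0<\alpha<1/2$ and $b>1$, put $\lambda_j=b^j$ and $d_j=\lambda_j^{-\alpha}e^{-\lambda_j/2}$ for $j\in\mathbb Z$, and
\[
\Phi(h)=\sum_jd_j^2\,(1-e^{\ii\lambda_jh}),\qquad S(h)=\sum_jd_j^2\min\{2,\lambda_jh\}\ge|\Phi(h)|.
\]

\begin{definition}[Admissible triple]
Let $0<\vartheta_0<\pi/2$. A triple $(\alpha,b,m)$, with $m$ a positive integer, is \emph{admissible} for $\vartheta_0$ if there is $\kappa\in(0,1]$ such that $b^{m\alpha}\ge1+8/\kappa$ and
\begin{equation}
\label{eq:adm}
-\re\bigl(e^{-\ii\vartheta}\Phi(h)\bigr)\ge\kappa S(h),\qquad h\ge0,\quad\vartheta_0\le\vartheta\le\pi/2.
\end{equation}
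\end{definition}

\begin{lemma}
\label{lem:adm}
Let $0<\vartheta_0<\pi/2$.
\begin{itemize}
\item[(i)] Every $\alpha\in(1/2-\vartheta_0/\pi,\,1/2)$ belongs to an admissible triple.
\item[(ii)] There is an admissible triple with $m=1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f(\lambda)=\lambda^{-2\alpha}e^{-\lambda}$ and $\Phi_0(h)=\int_0^\infty f(\lambda)(1-e^{\ii\lambda h})\,d\lambda/\lambda$. Then $\Phi_0'(h)=-\ii\,\Gamma(1-2\alpha)(1-\ii h)^{2\alpha-1}$, so
\[
-\re\bigl(e^{-\ii\vartheta}\Phi_0'(h)\bigr)=\Gamma(1-2\alpha)(1+h^2)^{\alpha-1/2}\sin\bigl(\vartheta-(1-2\alpha)\arctan h\bigr).
\]
The sine is bounded below by a positive constant, because $(1-2\alpha)\pi/2<\vartheta_0$. Integration gives $-\re(e^{-\ii\vartheta}\Phi_0(h))\ge c\psi_{2\alpha}(h)$.

For $b\le2$ and $\lambda_j\le\lambda\le b\lambda_j$ we have
\[
|f(\lambda_j)-f(\lambda)|\le C(b-1)\lambda^{-2\alpha}e^{-\lambda/4},\qquad
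|e^{\ii\lambda_jh}-e^{\ii\lambda h}|\le\min\{2,(b-1)\lambda h\}.
\]
By the bound on the integral in~\eqref{eq:sums},
\[
|\Phi(h)\log b-\Phi_0(h)|\le C(b-1)\psi_{2\alpha}(h)+C\psi_{2\alpha}((b-1)h)\le C(b-1)^{2\alpha}\psi_{2\alpha}(h),
\]
with $C$ independent of $b$. Fix $b$ close enough to $1$. Since $S(h)\le C\psi_{2\alpha}(h)$ for this $b$, inequality~\eqref{eq:adm} holds for some $\kappa$. Then take $m$ large.

(ii) Let $\kappa=\frac12\sin\vartheta_0$, fix $b$ with $b^{1/4}\ge1+8/\kappa$, and let $1/4\le\alpha<1/2$. From $|1-e^{\ii u}+\ii\min\{2,u\}|\le\min\{4,u^2\}$, $u\ge0$, we get
\[
|\Phi(h)+\ii S(h)|\le\sum_jd_j^2\min\{4,\lambda_j^2h^2\}\le C\psi_{2\alpha}(h),
\]
with $C$ independent of $\alpha$. The terms with $\lambda_j\le\min\{1,1/h\}$ give
\[
S(h)\ge\frac{\psi_{2\alpha}(h)}{e\,(b^{1-2\alpha}-1)}.
\]
For $\alpha$ close to $1/2$ it follows that $|\Phi+\ii S|\le\kappa S$. Hence $-\re(e^{-\ii\vartheta}\Phi)\ge(\sin\vartheta-\kappa)S\ge\kappa S$.
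\end{proof}

\begin{lemma}
\label{lem:curve}
Let $(\alpha,b,m)$ be admissible for $\vartheta_0$. There is a curve $z:[1,\infty)\to\cc^{m+1}$ with $\norm{z(t)}=1$ such that, for $1\le s\le t\le2s$, $h=t-s$ and $\vartheta_0\le\vartheta\le\pi/2$,
\begin{align}
\re\bigl(e^{-\ii\vartheta}\ip{z(t)-z(s)}{z(s)}\bigr)&\ge cs^{-2\alpha}\psi_{2\alpha}(h)-Ch/s,\label{eq:za}\\
\norm{z(t)-z(s)}&\le Cs^{-\alpha}\psi_\alpha(h),\label{eq:zb}\\
\norm{z(t)-z(s)}&\ge cs^{-\alpha}h-Ch/s\qquad\text{if }h\le1.\label{eq:zc}
\end{align}
\end{lemma}

\begin{proof}
For $\sigma\ge1$ and a small $\rho>0$, let $r_j=r_j(\sigma)=\rho\,\sigma^{-\alpha}d_j\min\{1,\lambda_j\sigma\}$. Then
\[
\sum_jr_j\le\rho\sum_j(\lambda_j\sigma)^{-\alpha}\min\{1,\lambda_j\sigma\}\le C\rho
\]
uniformly in $\sigma$. Let $e_0,\dots,e_{m-1}$ be the standard basis of $\cc^m$, and let $\sum'$ run over the pairs $l<j$ with $l\equiv j\pmod m$. Define
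\[
\zeta_t=\sum_jr_je^{\ii\lambda_jt}e_{j\bmod m},\qquad
\omega_t=\sum_jr_j^2+2\sum\nolimits'r_jr_le^{\ii(\lambda_j-\lambda_l)t},\qquad
Z(\sigma,t)=\frac{(1-\omega_t,\,2\zeta_t)}{1+\omega_t}.
\]
Fix $\rho$ so small that always $|\omega_t|\le1/2$, $\norm{\zeta_t}\le1/2$, and $(1+\omega_t)^{-1}(1+\overline{\omega_s})^{-1}$ is within $\kappa/5$ of $1$. On this range the Cayley transform $(\omega,\zeta)\mapsto Z$ is bi-Lipschitz.

We first keep $\sigma$ fixed. Direct expansion gives
\begin{equation}
\label{eq:cayley}
1-\ip{Z(\sigma,t)}{Z(\sigma,s)}
=\frac{2\bigl(\omega_t+\overline{\omega_s}-2\ip{\zeta_t}{\zeta_s}\bigr)}{(1+\omega_t)(1+\overline{\omega_s})}
=\frac{4(\Sigma_1+\Sigma_2)}{(1+\omega_t)(1+\overline{\omega_s})},
\end{equation}
where $\Sigma_1=\sum_jr_j^2(1-e^{\ii\lambda_jh})$ and
\[
\Sigma_2=\sum\nolimits'r_jr_l\Bigl[e^{\ii\lambda_jt}\bigl(e^{-\ii\lambda_lt}-e^{-\ii\lambda_ls}\bigr)+e^{-\ii\lambda_js}\bigl(e^{\ii\lambda_ls}-e^{\ii\lambda_lt}\bigr)\Bigr].
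\]
Taking $t=s$ shows that $\norm Z=1$. Only the lower frequency of each pair is differenced in $\Sigma_2$, so the bracket has modulus at most $2\min\{2,\lambda_lh\}$. Since $d_{l+m}\le b^{-m\alpha}d_l$,
\[
|\Sigma_2|\le\frac{2\rho^2\sigma^{-2\alpha}S(h)}{b^{m\alpha}-1}\le\frac\kappa4\,\rho^2\sigma^{-2\alpha}S(h).
\]
Also
\[
|\Sigma_1-\rho^2\sigma^{-2\alpha}\Phi(h)|\le\rho^2\sigma^{-2\alpha}h\sum_{\lambda_j<1/\sigma}\lambda_j^{1-2\alpha}\le Ch/\sigma.
\]
Thus~\eqref{eq:cayley} equals $4\rho^2\sigma^{-2\alpha}(\Phi(h)+\Sigma_3)+O(h/\sigma)$, with $|\Sigma_3|\le(\frac\kappa4+\frac\kappa5\cdot\frac54)S(h)=\frac\kappa2S(h)$. By~\eqref{eq:adm} and~\eqref{eq:sums}, the curve $Z(s,\cdot)$ satisfies~\eqref{eq:za} at the times $s,t$.

It also satisfies~\eqref{eq:zb}, because
\[
\norm{\zeta_t-\zeta_s}+|\omega_t-\omega_s|\le C\sum_jr_j\min\{2,\lambda_jh\}\le C\sigma^{-\alpha}\psi_\alpha(h).
\]
For~\eqref{eq:zc}, consider the $e_0$-coordinate of $(\zeta_t-\zeta_s)/(\rho\sigma^{-\alpha})$ with $h\le1$. The term $j=0$ has modulus $e^{-1/2}|e^{\ii h}-1|\ge h/2$. Since $d_j\lambda_j\le b^{-\alpha|j|}$, the other terms total at most $2h/(b^{m\alpha}-1)\le h/4$.

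Finally, set $z(t)=Z(t,t)$. We have $|r_j(t)-r_j(s)|\le r_j(s)h/s$, so $\norm{Z(t,t)-Z(s,t)}\le Ch/s$. This error is allowed in~\eqref{eq:za} and~\eqref{eq:zc}. It is allowed in~\eqref{eq:zb} because $h/s\le s^{-\alpha}\psi_\alpha(h)$.
\end{proof}

We can now build the example.

\begin{theorem}
\label{th:lower}
Consider the incremental algorithm with $N\ge2$, or the distributed algorithm under Assumption~\ref{ass:weights}.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are a dimension $n$, a constant $c>0$ and a run in $\rr^n$, with halfspaces as measurement sets, such that
\begin{equation}
\label{eq:lower}
\norm{x_i(k)-x_i(k-1)}\ge c\,k^{\gamma-\varepsilon-1},\qquad k\ge1,\quad i=1,\dots,N.
\end{equation}
In particular, $V(T)\ge cT^{\gamma-\varepsilon}$ for all $T\ge1$.
\item[(ii)] If $\gamma>0$, then for some $\varepsilon<\gamma$ one can take $n=5$ for the incremental algorithm and $n=9$ for the distributed algorithm.
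\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $\theta=\theta(A)>0$, and fix $\vartheta_0\in(0,\theta)$.

\emph{Step 1: the formation.} We find $\xi_1,\dots,\xi_N\in\cc^r$ such that
\begin{equation}
\label{eq:mu}
\mu_i:=\ip{\xi_i}{(L\xi)_i}\ne0,\qquad-\arg\mu_i\in[\vartheta_0,\pi/2],\qquad i=1,\dots,N.
\end{equation}
For the incremental algorithm, take $r=1$ and $\xi_j=e^{2\pi\ii j/N}$. Then $\mu_j=1-e^{2\pi\ii/N}$, which has argument $-\theta$.

For the distributed algorithm, take $\xi'\in\cc^N$ with $\arg\Omega(\xi')=-\theta$. This controls only the $v$-average of the numbers $\xi'_i\overline{(L\xi')_i}$, and a second coordinate will make them nearly equal. The range of $L$ consists of the vectors with zero $v$-average, so there is $\xi''\in\cc^N$ with
\[
\overline{(L\xi'')_i}=\Omega(\xi')-\xi'_i\overline{(L\xi')_i}.
\]
Let $r=2$ and $\xi_i=(\xi_i',\,\tau+\xi_i''/\tau)$, with $\tau>0$. Then $\mu_i=\Omega(\xi')+O(\tau^{-2})$, and~\eqref{eq:mu} holds for large $\tau$.

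\emph{Step 2: the trajectories.} Take an admissible triple, the curve $z$ of Lemma~\ref{lem:curve}, and $\eta\in(0,1)$. With $\Lambda>0$ to be chosen, define
\[
u(t)=t^{-1/2-\eta}z(t),\qquad
\phi_i(t)=\bigl(\Lambda t^{-\eta},\ \xi_i\otimes u(t)\bigr)\in\rr\times\cc^{r(m+1)}.
\]
We identify this space with $\rr^n$, $n=1+2r(m+1)$. We claim that, for some $\Delta\in(0,1/N]$ and $\Lambda$,
\begin{equation}
\label{eq:claim}
\Bigl(\phi_i(s)-\sum_ja_{ij}\phi_j(s-\Delta)\Bigr)^{\!\top}\bigl(\phi_i(t)-\phi_i(s)\bigr)\ge0,\qquad2\le s\le t.
\end{equation}
Let $h=t-s$. The constants in this step do not depend on $\Delta$ or $\Lambda$. The first coordinate contributes
\begin{equation}
\label{eq:drift}
\Lambda^2\bigl((s-\Delta)^{-\eta}-s^{-\eta}\bigr)\bigl(s^{-\eta}-t^{-\eta}\bigr)\ge c\Lambda^2\Delta\,s^{-1-2\eta}\min\{1,h/s\}.
\end{equation}
The other coordinates of the first factor in~\eqref{eq:claim} are $(L\xi)_i\otimes u(s)+(A\xi)_i\otimes(u(s)-u(s-\Delta))$. They contribute at least
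\begin{equation}
\label{eq:rest}
\re\bigl(\mu_i\ip{u(t)-u(s)}{u(s)}\bigr)-C\norm{u(s)-u(s-\Delta)}\,\norm{u(t)-u(s)}.
\end{equation}
If $h\ge s$, this is at least $-Cs^{-1-2\eta}$. If $h\le s$, then
\begin{equation}
\label{eq:uz}
u(t)-u(s)=s^{-1/2-\eta}\bigl(z(t)-z(s)+O(h/s)\bigr).
\end{equation}
By~\eqref{eq:za}, \eqref{eq:zb} and~\eqref{eq:mu}, expression~\eqref{eq:rest} is then at least
\[
s^{-1-2\eta}\bigl(cs^{-2\alpha}\psi_{2\alpha}(h)-C\Delta s^{-2\alpha}\psi_\alpha(h)-Ch/s\bigr).
\]
Since $\psi_\alpha\le\psi_{2\alpha}$, we can fix $\Delta$ so small that the first term dominates the second. In both cases~\eqref{eq:rest} is now at least $-Cs^{-1-2\eta}\min\{1,h/s\}$. By~\eqref{eq:drift}, the claim holds for large $\Lambda$.

\emph{Step 3: sampling.} Let $s_0\ge2$. For $k\ge0$, put
\[
x_i(k)=\begin{cases}\phi_i\bigl(s_0+((k-1)N+i)\Delta\bigr)&\text{(incremental algorithm)},\\ \phi_i(s_0+k\Delta)&\text{(distributed algorithm)}.\end{cases}
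\]
In both cases, if $k\ge1$ and $x_i(k)$ is sampled at time $s$, then $p_i(k)=\sum_ja_{ij}\phi_j(s-\Delta)$. Thus~\eqref{eq:claim} gives~\eqref{eq:run}. The sequences tend to $0$, so they form a run by Lemma~\ref{lem:runs}. The first coordinate of $g_i(k)$ is negative, so the sets $M_i(k)$ are halfspaces.

Successive estimates of an agent are sampled at times that differ by $\Delta$ or by $N\Delta\le1$. Moreover $\xi_i\ne0$ by~\eqref{eq:mu}. If $s_0$ is large, \eqref{eq:zc} and~\eqref{eq:uz} therefore give
\[
\norm{x_i(k)-x_i(k-1)}\ge c\,k^{(1/2-\alpha-\eta)-1},\qquad k\ge1.
\]
By Lemma~\ref{lem:adm}(i), we can make $1/2-\alpha-\eta$ as close to $\gamma$ as we wish by taking $\vartheta_0$ close to $\theta$ and $\eta$ small. This proves~(i). For~(ii), use Lemma~\ref{lem:adm}(ii) with $\eta<1/2-\alpha$, so that $n=1+4r$.

If $\theta=0$, keep only the first coordinate of $\phi_i$, with $\eta=\varepsilon$, $\Lambda=1$ and $\Delta=1/N$. Then~\eqref{eq:claim} and~\eqref{eq:lower} are immediate.
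\end{proof}

\subsection{Upper bound}
\label{sec:upper}

The sector angle will limit the roughness of the disagreement between the agents (Lemma~\ref{lem:decay}). Finite dimension will limit the roughness of their common motion (Lemma~\ref{lem:compact}). Unless stated otherwise, constants now depend only on the algorithm, $A$, $n$ and the exponents involved.

Let $\bx_s=(x_1(s),\dots,x_N(s))$ and $\bg_s=(g_1(s),\dots,g_N(s))$. We equip $(\rr^n)^N$ with the inner product $\ip\be{\be'}=\sum_iv_ie_i^\top e_i'$ and its norm, and let $A$ and $L$ act blockwise. Let $\mathcal C$ be the subspace of vectors with equal blocks, $\mathcal W=\mathcal C^\perp$, and $\bw_s=P_{\mathcal W}\bx_s$. The operator $L$ vanishes on $\mathcal C$ and takes values in $\mathcal W$.

For both algorithms $\bg_s=G(\bx_{s-1},\bx_s)$, where $G$ is linear and $G(\be,\be)=L\be$. Moreover,
\begin{equation}
\label{eq:energy}
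\ip{G(\be',\be)}{\be}=\tfrac12|\be|_*^2-\tfrac12|\be'|_*^2+Q(\be',\be),\qquad Q(\be',\be)\ge c\norm{P_{\mathcal W}\be}^2.
\end{equation}
Here, for the incremental algorithm,
\[
|\be|_*^2=\frac1N\norm{e_N}^2,\qquad Q(\be',\be)=\frac1{2N}\Bigl(\norm{e_1-e'_N}^2+\sum_{i=2}^N\norm{e_i-e_{i-1}}^2\Bigr),
\]
and for the distributed algorithm,
\[
|\be|_*=\norm\be,\qquad Q(\be',\be)=\tfrac12\norm{\be-A\be'}^2+\tfrac12\bigl(\norm{\be'}^2-\norm{A\be'}^2\bigr).
\]
The identity in~\eqref{eq:energy} follows by expanding squares. The inequality holds because $Q$ is a nonnegative quadratic form that vanishes only if $\be\in\mathcal C$. In the distributed case this uses Jensen's inequality $\norm{A\be'}\le\norm{\be'}$, which is strict for $\be'\notin\mathcal C$ by Assumption~\ref{ass:weights}. The seminorm $|\cdot|_*$ comes from a bilinear form $\ip\cdot\cdot_*$ that is positive definite on $\mathcal C$. Hence
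\begin{equation}
\label{eq:equiv}
\norm\be\le C\bigl(|\be|_*+\norm{P_{\mathcal W}\be}\bigr).
\end{equation}

A \emph{window} is a set of integers $I=(a,a+H]$ with $a\ge0$. Let $\bar\bx_I$ be the mean of $\bx_s$ over $I$. Define the nonnegative quantities
\begin{align*}
F(I)^2&=\min_{\br\in\mathcal W,\ \nu\in\rr}\ \sum_{s\in I}\Bigl(\norm{\bw_s-\br}^2+|\ip{L\br}{\bw_s}-\nu|\Bigr),\\
Y(I)^2&=\frac1H\sum_{s\in I}\norm{\bx_s-\bar\bx_I}^2,\qquad E(I)=F(I)+Y(I).
\end{align*}
The quantity $F$ is monotone under inclusion. Runs may be shifted in time and multiplied by positive scalars, and $E$ is homogeneous of degree one.

Given $I$, we fix a minimizer $(\br,\nu)$ and denote by $f_s$ the summands of $F(I)^2$. For $s\le t$ in $I$, put $\be_s=\bx_s-\bx_t$, so that $\bg_s=G(\be_{s-1},\be_s)+L\bx_t$. By~\eqref{eq:run}, $\ip{\bg_s}{\be_s}\le0$. Hence~\eqref{eq:energy} gives
\begin{equation}
\label{eq:fejer}
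\begin{split}
\tfrac12|\bx_s-\bx_t|_*^2-\tfrac12|\bx_{s-1}-\bx_t|_*^2&\le\ip{L\bx_t}{\bx_t-\bx_s}\\
&=\ip{L\br}{\bw_t-\bw_s}+\ip{L(\bw_t-\br)}{\bw_t-\bw_s}\le C(f_s+f_t).
\end{split}
\end{equation}

\begin{lemma}
\label{lem:sup}
If $I=(0,H]$, $H\ge16$ and $H/8\le s\le7H/8$, then $\norm{\bx_s-\bar\bx_I}\le CE(I)$.
\end{lemma}

\begin{proof}
By averaging, there are $a\le H/8$ and $t\ge7H/8$ in $I$ with
\[
\norm{\bx_a-\bar\bx_I}^2+\norm{\bx_t-\bar\bx_I}^2+Hf_t\le CE(I)^2.
\]
Summing~\eqref{eq:fejer} over $(a,s]$ gives $|\bx_s-\bx_t|_*\le CE(I)$. Since $\norm{\bw_s-\bw_t}\le2F(I)$, the claim follows from~\eqref{eq:equiv}.
\end{proof}

\begin{lemma}
\label{lem:decay}
Let $0<\beta<1/2-\gamma$. There is $C_0$ such that, for all integers $B\ge32$ and $h\ge1$ and every window $I=(a,a+H]$ with $H=Bh$,
\[
\frac1h\sum_{b:\ H/4\le b-a\le3H/4}F\bigl((b,b+h]\bigr)\le C_0\bigl(B^{1/2-\beta}F(I)+B^{3/2}Y(I)\bigr).
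\]
\end{lemma}

\begin{proof}
Take $a=0$ and write $F=F(I)$, $Y=Y(I)$.

\emph{Step 1: blocks.} By averaging, there is $o\in\{1,\dots,h\}$ such that the times $t_p=o+ph$ satisfy $\sum_{p=0}^{B-1}\norm{\bx_{t_p}-\bar\bx_I}^2\le BY^2$. For $0\le p\le B-2$, let $\bmm_p$ be the mean of $\bx_s$ over the block $J_p=(t_p,t_{p+1}]$, and let $\bn_p=P_{\mathcal W}\bmm_p$.

Fix $p$ and put $\bd_s=\bx_s-\bmm_p$. Then $\bg_s=G(\bd_{s-1},\bd_s)+L\bn_p$ and $\sum_{s\in J_p}\bd_s=0$. Therefore
\[
\sum_{s\in J_p}\bg_s=hL\bn_p+G(\bd_{t_p}-\bd_{t_{p+1}},0),\qquad
\sum_{s\in J_p}\ip{\bg_s}{\bd_s}=\tfrac12|\bd_{t_{p+1}}|_*^2-\tfrac12|\bd_{t_p}|_*^2+Q_p,
\]
where, by~\eqref{eq:energy},
\begin{equation}
\label{eq:Qp}
Q_p=\sum_{s\in J_p}Q(\bd_{s-1},\bd_s)\ge c\sum_{s\in J_p}\norm{\bw_s-\bn_p}^2.
\end{equation}
For $t$ in a later block, $D_p(t)=\sum_{s\in J_p}\ip{\bg_s}{\bx_t-\bx_s}$ is nonnegative by~\eqref{eq:run}. The two identities give
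\begin{equation}
\label{eq:block}
D_p(t)+Q_p=h\ip{L\bn_p}{\bw_t-\bn_p}+\delta_p(t),
\end{equation}
with $|\delta_p(t)|\le C(\norm{\bd_{t_p}}^2+\norm{\bd_{t_{p+1}}}^2+\norm{\bd_t}^2)$. On each block the mean of $\norm{\bx_t-\bar\bx_I}^2$ is at most $BY^2$. Hence the mean of $|\delta_p(t)|$ over any later block is at most $CBY^2$.

Let $D_{pq}$ be the mean of $D_p(t)$ over $J_q$, $q>p$. Put $\tilde\bn_p=\bn_p-\br$ and $\ell_p=\ip{L\br}{\bn_p}-\nu$. By convexity, $h\sum_p(\norm{\tilde\bn_p}^2+|\ell_p|)\le F^2$. Averaging~\eqref{eq:block} gives
\begin{equation}
\label{eq:pq}
D_{pq}+Q_p\le h(\ell_q-\ell_p)+h\ip{L\tilde\bn_p}{\tilde\bn_q-\tilde\bn_p}+CBY^2.
\end{equation}

\emph{Step 2: summation against a fractional kernel.} Write $(1-z)^{2\beta}=1-\sum_{j\ge1}K_jz^j$. As $0<2\beta<1$, we have $0<K_j\le Cj^{-1-2\beta}$ and $\sum_jK_j=1$. Choose $\chi:\mathbb Z\to[0,1]$ that equals $1$ on $[B/8,7B/8]$, vanishes outside $[0,B-2]$, and has Lipschitz constant $16/B$. Then
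\begin{equation}
\label{eq:chi}
\sum_jK_j|\chi_{p\pm j}-\chi_p|\le CB^{-2\beta}.
\end{equation}
Extend all block quantities by zero. Multiply~\eqref{eq:pq} by $K_{q-p}\chi_p\chi_q$ and sum over all integers $p<q$. The last term contributes at most $CB^2Y^2$. The first contributes
\[
h\sum_p\chi_p\ell_p\sum_jK_j(\chi_{p-j}-\chi_{p+j})\le CB^{-2\beta}F^2.
\]
For the middle term, put $\bu_p=\chi_p\tilde\bn_p$ and note that
\[
\chi_p\chi_q\ip{L\tilde\bn_p}{\tilde\bn_q-\tilde\bn_p}=\ip{L\bu_p}{\bu_q-\bu_p}+\chi_p(\chi_p-\chi_q)\ip{L\tilde\bn_p}{\tilde\bn_p}.
\]
By~\eqref{eq:chi}, the second summand contributes at most $CB^{-2\beta}F^2$. For the first, let $\hat\bu(\tau)=\sum_p\bu_pe^{-\ii p\tau}$, which lies in the complexification of $\mathcal W$. Parseval's identity gives
\begin{equation}
\label{eq:parseval}
\sum_{p<q}K_{q-p}\ip{L\bu_p}{\bu_q-\bu_p}=-\frac1{2\pi}\int_{-\pi}^\pi\re\Bigl[(1-e^{\ii\tau})^{2\beta}\ip{\hat\bu}{L\hat\bu}\Bigr]d\tau.
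\end{equation}
The number $\ip{\hat\bu}{L\hat\bu}$ is a sum of $n$ values of $\Omega$. Its argument is thus at most $\pi\gamma$ in absolute value, and its modulus is at least $c\norm{\hat\bu}^2$ by Lemma~\ref{lem:sector}. The argument of $(1-e^{\ii\tau})^{2\beta}$ is at most $\pi\beta$ in absolute value. Since $\pi\beta+\pi\gamma<\pi/2$, the integrand is at least $c|1-e^{\ii\tau}|^{2\beta}\norm{\hat\bu}^2\ge\frac c4|1-e^{\ii\tau}|^2\norm{\hat\bu}^2$. So~\eqref{eq:parseval} is at most $-c\sum_p\norm{\bu_{p+1}-\bu_p}^2$. Altogether,
\begin{equation}
\label{eq:cacc}
\sum_{p<q}K_{q-p}\chi_p\chi_q(D_{pq}+Q_p)+ch\sum_p\norm{\bu_{p+1}-\bu_p}^2\le C\bigl(B^{-2\beta}F^2+B^2Y^2\bigr).
\end{equation}

\emph{Step 3: small windows.} Let $H/4\le b\le3H/4$, and define $p$ by $t_{p+1}\le b<t_{p+2}$. Then $(b,b+h]\subseteq J_{p+1}\cup J_{p+2}$ and $\chi_p=\dots=\chi_{p+3}=1$. In the definition of $F((b,b+h])$, use the pair $(\bn_p,\ip{L\bn_p}{\bn_p})$. We bound $\sum_t\norm{\bw_t-\bn_p}^2$ by~\eqref{eq:Qp}. We bound $\sum_t|\ip{L\bn_p}{\bw_t-\bn_p}|$ by~\eqref{eq:block}, whose left side is nonnegative. This gives
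\[
F\bigl((b,b+h]\bigr)^2\le C\Bigl(Q_p+BY^2+\sum_{q=p+1}^{p+2}\bigl(D_{pq}+Q_q+h\norm{\bu_q-\bu_{q-1}}^2\bigr)\Bigr).
\]
Each $p$ occurs for at most $h$ values of $b$. By~\eqref{eq:cacc}, $h^{-1}\sum_bF((b,b+h])^2\le C(B^{-2\beta}F^2+B^2Y^2)$. There are at most $Bh$ values of $b$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:compact}
Consider a sequence of runs in the same space $\rr^n$, with windows $I=(0,H]$ such that $H\to\infty$ and $E(I)=1$. There are a subsequence and a set $\mathcal Z\subset[1/4,3/4]$ of at most $n$ points with the following property. For each interval $[u_1,u_2]\subset(1/4,3/4)\setminus\mathcal Z$ there is $\Lambda<\infty$ such that, along the subsequence,
\[
\limsup\ \frac1h\sum_{b:\ u_1H\le b\le u_2H-h}Y\bigl((b,b+h]\bigr)\le\Lambda
\]
for every sequence of integers $h$ with $\liminf h/H>0$.
\end{lemma}

\begin{proof}
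Let $\by_s=\bx_s-\bar\bx_I$. Place mass $1/H$ at each of the points $(s/H,\by_s,Hf_s)$, $H/8\le s\le7H/8$. The second component is bounded by Lemma~\ref{lem:sup}, and the third has integral at most $1$. These measures are therefore tight. Pass to a subsequence that converges weakly to a measure $\mu$. Its first marginal is Lebesgue measure on $[1/8,7/8]$. Since $H^{-1}\sum_{s\in I}\norm{P_{\mathcal W}\by_s}^2\le1/H$, the second component of every point of $\operatorname{supp}\mu$ lies in $\mathcal C$.

For $u\in[1/4,3/4]$, let $\mathcal A(u)\subseteq\mathcal C$ be the affine hull of the second components of those points of $\operatorname{supp}\mu$ whose first component exceeds $u$. These spaces are nonempty and nonincreasing in $u$. Let $\mathcal Z$ be the set of discontinuities of their dimension. It has at most $n$ points. Near an interval $[u_1,u_2]$ as in the statement, $\mathcal A(u)$ is a constant space $\mathcal A$, of dimension $d$ say. By weak convergence,
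\begin{equation}
\label{eq:near}
\frac1H\sum_{u_1H\le s\le u_2H}\operatorname{dist}(\by_s,\mathcal A)^2\to0.
\end{equation}

Choose $d+1$ points of $\operatorname{supp}\mu$ with first components greater than $u_2$, whose second components $\by^0,\dots,\by^d$ affinely span $\mathcal A$. Each is a limit of atoms. So, for large $H$, there are times $t_0,\dots,t_d>u_2H$ in $I$ such that $\by_{t_j}\to\by^j$ and $Hf_{t_j}$ stays bounded. On $[u_1H,u_2H]$ the sequence $s\mapsto|\by_s-\by_{t_j}|_*^2$ is bounded. By~\eqref{eq:fejer}, its positive increments total at most $C(1+Hf_{t_j})$. Its total variation is thus bounded uniformly in $H$. Taking differences in $j$, the same holds for
\[
s\mapsto\lambda_s=\bigl(\ip{\by_s}{\by_{t_j}-\by_{t_0}}_*\bigr)_{j=1}^d.
\]

The map $\by\mapsto(\ip\by{\by^j-\by^0}_*)_{j=1}^d$ is a bijection from $\mathcal A$ onto $\rr^d$, because $\ip\cdot\cdot_*$ is positive definite on $\mathcal C$. Let $\hat\by_s\in\mathcal A$ be the preimage of $\lambda_s$ (for $d=0$, let $\hat\by_s=\by^0$). The total variation of $\hat\by$ on $[u_1H,u_2H]$ is at most some $\Lambda$ independent of $H$. Also $\norm{\by_s-\hat\by_s}\le C'\operatorname{dist}(\by_s,\mathcal A)+o(1)$ uniformly in $s$, with $C'$ independent of $H$. By~\eqref{eq:near}, $\sum_s\norm{\by_s-\hat\by_s}^2=o(H)=o(h)$.

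Consequently $Y((b,b+h])$ is at most the variation of $\hat\by$ on $(b,b+h]$ plus $o(1)$, uniformly in $b$. Sum over $b$ and divide by $h$. Each increment of $\hat\by$ is counted at most $h$ times, and $H/h$ is bounded, so the claim follows.
\end{proof}

\begin{theorem}
\label{th:upper}
Consider the incremental algorithm with $N\ge2$, or the distributed algorithm under Assumption~\ref{ass:weights}. For every $n$ and $\varepsilon>0$ there is a constant $C$, depending only on the algorithm, $A$, $n$ and $\varepsilon$, such that every run in $\rr^n$ satisfies
\[
V(T)\le C\,R\,T^{\gamma+\varepsilon},\qquad T\ge1,
\]
where $R=\max_i\norm{x_i(0)-\bar x}$ and $\bar x$ is any point of $X$.
\end{theorem}

\begin{proof}
Let $\sigma=\gamma+\varepsilon$. Choose $\beta>0$ and $\sigma'$ with $\gamma<1/2-\beta<\sigma'<\sigma$. Fix $B\ge32$ with $4C_0B^{1/2-\beta}\le B^{\sigma'}$, where $C_0$ comes from Lemma~\ref{lem:decay}. For $I=(a,a+H]$, let
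\[
V^\circ(I)=\sum_{H/3\le s-a\le2H/3}\norm{\bx_s-\bx_{s-1}}
\]
be the travel in the middle third of $I$. Let $\Theta(H)$ be the least constant such that
\begin{equation}
\label{eq:Theta}
V^\circ(I)\le\Theta(H)\,|I|^\sigma E(I)
\end{equation}
for all runs in $\rr^n$ and all windows with $6\le|I|\le H$. It is finite, because $V^\circ(I)\le2|I|\,Y(I)$. We claim that $\Theta$ is bounded.

Suppose not, and let $H\to\infty$ through values with $\Theta(H)>\Theta(H-1)$. After shifting and scaling, there are runs for which $I=(0,H]$ satisfies
\begin{equation}
\label{eq:extremal}
E(I)=1,\qquad V^\circ(I)\ge\tfrac12\Theta(H)H^\sigma.
\end{equation}
Pass to the subsequence of Lemma~\ref{lem:compact}. We bound the terms of $V^\circ(I)$ in two groups, for large $H$.

\emph{Times near $\mathcal Z$.} Let $0<\eta<1/32$ and $z\in\mathcal Z$. The times with $|s/H-z|\le\eta$ lie in the middle third of the window $U=(\lfloor(z-4\eta)H\rfloor,\lfloor(z+4\eta)H\rfloor]$. We have $F(U)\le1$, and $Y(U)\le C$ by Lemma~\ref{lem:sup}. By~\eqref{eq:Theta}, all these times together contribute at most $Cn\Theta(H)(9\eta H)^\sigma$. Fix $\eta$ so that this is at most $\Theta(H)H^\sigma/8$.

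\emph{The other times.} The remaining values of $s/H$ lie in at most $n+1$ intervals $[u_1,u_2]\subseteq[1/3,2/3]$ at distance at least $\eta$ from $\mathcal Z$. Consider one of them, and let $\Lambda$ be given by Lemma~\ref{lem:compact} for $[u_1-\eta/2,u_2+\eta/2]$. Fix an integer $m\ge1$. For $0\le j\le m$ put $h_j=B^j\lfloor\eta H/(8B^m)\rfloor$ and
\[
\mathcal F_j=\frac1{h_j}\sum_bF\bigl((b,b+h_j]\bigr),\qquad\mathcal Y_j=\frac1{h_j}\sum_bY\bigl((b,b+h_j]\bigr),
\]
where $b$ runs over the integers in $[u_1H-h_0-\dots-h_j,\ u_2H]$. Note that $h_0+\dots+h_m\le\eta H/4$. For large $H$, Lemma~\ref{lem:compact} gives $\mathcal Y_j\le\Lambda+1$ for all $j\le m$. Also $\mathcal F_m\le H/h_m\le9/\eta$.

For each $b$ counted in $\mathcal F_{j-1}$, at least $h_j/4$ starting points $a$ counted in $\mathcal F_j$ satisfy $h_j/4\le b-a\le3h_j/4$. Summing Lemma~\ref{lem:decay} over $a$ therefore gives
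\[
\mathcal F_{j-1}\le B^{\sigma'}\mathcal F_j+4C_0B^{3/2}\mathcal Y_j.
\]
By iteration, $\mathcal F_0+\mathcal Y_0\le C'B^{m\sigma'}$, where $C'$ depends on $B$, $\eta$ and $\Lambda$ but not on $m$.

Each $s\in[u_1H,u_2H]$ lies in the middle third of at least $h_0/4$ of the windows counted in $\mathcal F_0$. By~\eqref{eq:Theta}, these times contribute at most
\[
4\Theta(H)h_0^\sigma(\mathcal F_0+\mathcal Y_0)\le4C'B^{-m(\sigma-\sigma')}\,\Theta(H)H^\sigma.
\]
Choose $m$ so large that the total over all the intervals is at most $\Theta(H)H^\sigma/8$. Then $V^\circ(I)\le\Theta(H)H^\sigma/4$ for large $H$. This contradicts~\eqref{eq:extremal}, so $\Theta$ is bounded.

Now take any run, and put $\be_s=\bx_s-(\bar x,\dots,\bar x)$. Lemma~\ref{lem:runs} and~\eqref{eq:energy} give
\[
\tfrac12|\be_s|_*^2+c\norm{\bw_s}^2\le\tfrac12|\be_{s-1}|_*^2.
\]
Hence $\sum_{s\ge1}\norm{\bw_s}^2\le CR^2$, and $\norm{\be_s}\le CR$ by~\eqref{eq:equiv}. The choice $(\br,\nu)=(0,0)$ shows that $E(I)\le CR$ for every window. Applying~\eqref{eq:Theta} to $I=(0,3\cdot2^j]$, $j\ge1$, bounds the travel in rounds $2^j,\dots,2^{j+1}$ by $CR\,2^{j\sigma}$. The first round contributes at most $CR$. Summing over $2^j\le T$ proves the theorem.
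\end{proof}

The two theorems also determine the cost of a natural stopping rule.

\begin{corollary}
\label{cor:stop}
Let $T_\delta$ be the first round in which no estimate moves by more than $\delta$, and let $0<\varepsilon<1/2$. Every run in $\rr^n$ satisfies $T_\delta\le1+(CR/\delta)^{1/(1-\gamma-\varepsilon)}$, with $C$ and $R$ as in Theorem~\ref{th:upper}. In some finite dimension there is a run with $T_\delta\ge(c/\delta)^{1/(1-\gamma+\varepsilon)}$ for some $c>0$ and all $\delta>0$.
\end{corollary}

\begin{proof}
The first bound follows from $\delta(T_\delta-1)\le V(T_\delta-1)$, and the second from~\eqref{eq:lower}.
\end{proof}

For the incremental algorithm the critical power of $1/\delta$ is thus $2N/(N+2)$, whereas square summability gives $2$.

\begin{remark}
The exponent $2$ in the square summability of the revisions cannot be lowered for all networks at once. Given $p<2$, take the incremental algorithm with $N$ large and $\varepsilon$ small. Then~\eqref{eq:lower} gives $\sum_k\norm{x_i(k)-x_i(k-1)}^p=\infty$ for every agent.
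\end{remark}

\begin{remark}
It matters that the dimension is fixed before the horizon. In $\rr^T$, let all agents start at $0$ and learn at round $k$ that the $k$-th coordinate is at least $T^{-1/2}$. Then $R=1$ and $V(T)=N\sqrt T$ on every network. So the constant in Theorem~\ref{th:upper} must depend on $n$ whenever $\gamma+\varepsilon<1/2$.
\end{remark}

\section{Application to linear regression models}
\label{sec:appl}

The example can be produced by ordinary scalar sensors. Suppose that agent $i$ measures
\begin{equation}
\label{eq:reg}
y_i(k)=\varphi_i(k)^\top x^\star+w_i(k),\qquad\norm{\varphi_i(k)}=1,\quad|w_i(k)|\le\varrho_i,
\end{equation}
so that $M_i(k)$ is the strip $\{x:|y_i(k)-\varphi_i(k)^\top x|\le\varrho_i\}$.

\begin{corollary}
For any noise bounds $\varrho_1,\dots,\varrho_N>0$, Theorem~\ref{th:lower} holds with the halfspaces replaced by the strips of a model~\eqref{eq:reg}.
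\end{corollary}

\begin{proof}
Scale the run of Theorem~\ref{th:lower} so that $\norm{x_i(k)}\le\varrho_i$ for all $i,k$. Set
\[
x^\star=0,\qquad\varphi_i(k)=g_i(k)/\norm{g_i(k)},\qquad y_i(k)=\varphi_i(k)^\top x_i(k)+\varrho_i.
\]
The strip is $\{x:0\le\varphi_i(k)^\top(x-x_i(k))\le2\varrho_i\}$. It contains $x_i(l)$ for all $l\ge k$, and hence also $x^\star$, so the noise bound is respected. It lies in the halfspace of Lemma~\ref{lem:runs}, so the projections are unchanged.
\end{proof}

By Lemma~\ref{lem:sector}, the exponents of some common designs are as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Algorithm & Network & $\gamma$\\
\hline
Incremental & ring & $1/2-1/N$\\
Distributed & directed ring, $A=(1-a)I+a\Pi$, $0<a<1$ & $1/2-1/N$\\
Distributed & undirected ring, weights $1/3$ & $0$\\
Distributed & complete graph, weights $1/N$ & $0$\\
Distributed & any reversible weights & $0$\\
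\hline
\end{tabular}
\end{center}
Reversible weights are exactly the minimizers of the exponent. The incremental algorithm has the largest exponent possible with $N$ agents. On the directed ring, increasing the common self-weight does not reduce it.

In the simulations of~\cite{FGG}, the incremental algorithm with a full cycle per measurement needs fewer rounds than the distributed algorithm on the complete graph or on the undirected ring. The worst-case travel puts it behind both. There is no conflict: those experiments use constant regressors and random noise, and they measure the distance to $X$. Our regressors vary with time and the noise is chosen adversarially.

\section{Conclusions}
\label{sec:concl}

For a fixed network, the best exponent for the travel of the estimates that is valid in all fixed dimensions is $1/2-1/N$ for the incremental algorithm and $\theta(A)/\pi$ for the distributed one, up to an arbitrarily small loss. Polynomial travel is possible exactly when the incremental algorithm has at least three agents or the weights of the distributed algorithm are not reversible.

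Some questions remain. We have not determined the exponent in a prescribed dimension when $\gamma>0$, nor the subpolynomial factor. The constant in Theorem~\ref{th:upper} comes from a compactness argument and is not explicit. Finally, the sector angle is attached to one matrix, and its counterpart for time-varying graphs is not identified here.

\end{document}
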